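# Optimal sketch dimension for constant-factor aggregation of Matérn Gaussian process experts on arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation methods approximate Gaussian process regression by combining short summaries from experts that each hold a part of the data. We determine how long the summaries must be if the mean squared error at a test point is to stay within a sufficiently large constant factor of that of full regression, for every placement of the $N$ inputs and every division of them among the experts. We assume a Matérn prior on $\mathbb R^D$ with non-integer smoothness $\nu$, known hyperparameters and a fixed positive noise variance. When each expert chooses a linear sketch without seeing the inputs of the others, the optimal number of rows per expert is $\Theta(\log N)$ if $D=1$ or $\nu<1$, and $\Theta(N^{(D-1)/(2\nu+D-1)})$ otherwise. In the second case neither nonlinear messages nor interaction can lower the exponent. Two experts with private inputs must exchange this many bits, while a single message per expert, longer by a logarithmic factor, suffices for any number of experts. For a bounded number of experts, nested aggregation with suitably placed inducing points attains the polynomial bound.

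**Keywords** Gaussian process regression · Aggregation methods · Linear sketching · Matérn kernel · Communication complexity

## 1 Introduction

Exact Gaussian process regression (full GPR) processes all $N$ observations jointly. This is costly when $N$ is large or when the data are held at different sites. Aggregation methods let each of $p$ experts summarize its own sub-dataset, and predict from the summaries. Examples are the Bayesian committee machine and its variants (Tresp 2000; Deisenroth and Ng 2015; Liu et al. 2018) and nested pointwise aggregation of experts (NPAE) (Rullière et al. 2018). Nakai-Kasai and Tanaka (2022) recognized NPAE as conditioning on a block-diagonal linear sketch of the responses. They extended it to nested aggregation of experts using inducing points (NAE-IP), and left open how the blocks should best be chosen.

The guarantees for NPAE and NAE-IP that cover irregular inputs concern mainly consistency (Bachoc et al. 2021; Nakai-Kasai and Tanaka 2022). They do not bound the ratio of the error to that of full GPR. Optimal convergence rates are known for other distributed and local methods (Zhang et al. 2015; Hadji et al. 2022; Szabó et al. 2023; Allison et al. 2026), as are limits under bit constraints (Zhu and Lafferty 2018; Szabó and van Zanten 2020). Those results assume randomly sampled or regularly placed inputs, or a white noise model.

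For arbitrary inputs there is a standard solution, in the spirit of mergeable matrix sketches (Liberty 2013): each expert reports all principal components of its kernel matrix above a suitable noise level. For a Matérn kernel this takes $\mathcal O(N^{D/(2\nu+D)})$ numbers, the effective dimension of the whole problem. One might hope that very few numbers suffice when only one test point is of interest.

In this paper we find the exact order of the number needed, summarized in Table 1. The hope is justified on the line and for non-differentiable processes. For differentiable processes in two or more dimensions it fails, and the answer is the effective dimension of a *hypersurface*. For the Matérn-5/2 kernel in the plane, for example, the answer is $N^{1/6}$, whereas the standard solution uses $N^{2/7}$.

**Table 1** Cost per expert of staying within a large constant factor of full GPR on all designs, for non-integer $\nu$ and $\theta=(D-1)/(2\nu+D-1)$

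| Case | Rows of a local linear sketch | Bits, one round | Bits, any protocol for two experts |
|---|---|---|---|
| $D=1$ or $\nu<1$ | $\Theta(\log N)$ | $\mathcal O(\log^3N)$ | $\mathcal O(\log^3N)$ |
| $D\ge2$ and $\nu>1$ | $\Theta(N^\theta)$ | $\mathcal O(N^\theta\log N)$ | $\Omega(N^\theta)$ |

The upper bound rests on an alternative that holds at each scale around the test point. If an expert's data determine the Taylor polynomial of the regression function, more distant data can be ignored. If they do not, the inputs concentrate near the zero set of an almost polynomial function, and they can be compressed as if they were $(D-1)$-dimensional. The lower bound hides a derivative in the small displacements between the inputs of two experts.

We use the adaptive partitions of Birman and Solomyak (1967) and the communication bound of Hadar et al. (2019). Lemma 6 is a variant of a theorem of Yomdin (1984) on zero sets. Testing scale by scale whether data determine a Taylor polynomial is an idea from Whitney extension theory (Fefferman et al. 2014). Requiring a summary to work whatever the other parties hold is the principle of composable core-sets (Indyk et al. 2014).

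We write $|\cdot|$ for the Euclidean norm and $g(X)$ for the vector of values of a function $g$ on a list $X$. Positive constants $C,c$ may change from line to line. They depend only on $D$ and the kernel, except in bit counts and in Sect. 4, where they may also depend on the noise variance.

## 2 Gaussian process regression and aggregation methods

### 2.1 Full GPR

Let $f$ be a centered Gaussian process on $\mathbb R^D$ with a Matérn covariance function $k$ of smoothness $\nu>0$. Throughout, **$\nu$ is not an integer**, which includes the usual values $1/2,3/2,5/2,\dots$. Put

$$q=\lfloor\nu\rfloor,\qquad s=\nu+D/2,\qquad \theta=\frac{D-1}{2\nu+D-1}.$$

For a list $X$ of $N$ inputs, with repetitions allowed, we observe $z=f(X)+\epsilon$. The noise $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $f$, and $\sigma>0$. The kernel and $\sigma$ are fixed and known. The mean squared error (MSE) of a prediction of $f(x^*)$ is taken over $f$, the noise and any randomization. Its minimum is attained by full GPR and equals $v_{\rm full}=\mathrm{Var}[f(x^*)\mid z]$.

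### 2.2 Aggregation methods

A *design* is a list $X$ together with a division into nonempty lists $X_1,\dots,X_p$ of sizes $n_1,\dots,n_p$. The design is given and cannot be chosen by the method. Expert $i$ holds $(X_i,z_i)$ and knows $N$, $p$ and $x^*$.

A *local sketching rule* lets expert $i$ choose a matrix $A_i$, possibly at random, from $X_i$ and this common knowledge. With $A=\mathrm{diag}[A_1,\dots,A_p]$, the prediction is $\mathrm E[f(x^*)\mid Az]$. Its MSE given $A$ is $v_A=\mathrm{Var}[f(x^*)\mid Az]$. NAE-IP takes

$$A_i=K(\bar X_i,X_i)\bigl(K(X_i,X_i)+\sigma^2I\bigr)^{-1}\tag{1}$$

for a set $\bar X_i$ of inducing points, where $K$ denotes kernel matrices. NPAE is the case $\bar X_i=\{x^*\}$. Locality is essential to the question: an expert that knew all inputs could compute its block of the full GPR weights, and one row would be exact.

A *protocol* lets the experts and an aggregator exchange bits that are arbitrary measurable functions of what they know. It may use any number of rounds and shared randomness.

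### 2.3 Competitiveness

**Definition 1** A rule or protocol is *$R$-competitive* if its MSE is at most $Rv_{\rm full}$ on every design with $N$ inputs. Let $r^*(N,R)$ be the least $r$ for which some $R$-competitive local sketching rule uses at most $r$ rows per expert.

**Theorem 2** *There is a constant $R_0$, depending only on $D$ and the kernel, such that for every fixed $R\ge R_0$, as $N\to\infty$,*

$$r^*(N,R)=\begin{cases}\Theta(\log N)&\text{if } D=1\text{ or }\nu<1,\\ \Theta(N^\theta)&\text{if } D\ge2\text{ and }\nu>1.\end{cases}$$

**Theorem 3** *There is an $R_0$-competitive protocol in which each expert sends a single message to an aggregator that has no other access to inputs or responses. The message has $\mathcal O(\log^3N)$ bits if $D=1$ or $\nu<1$, and $\mathcal O(N^\theta\log N)$ bits otherwise. In the latter case, for every fixed $R\geq1$, a protocol that is $R$-competitive on the designs with two experts needs $\Omega(N^\theta)$ bits in the worst case.*

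The upper bounds follow from Propositions 5 and 7, and the lower bounds from Propositions 9 and 10.

## 3 Aggregation using multiscale sketches

In this section $x^*=0$, which is no restriction by stationarity. We put $M=N/\sigma^2$ and assume $M\ge2$.

### 3.1 Reformulation in the reproducing kernel Hilbert space

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. It is the Sobolev space $H^s(\mathbb R^D)$ with an equivalent norm. For $w\in\mathbb R^N$,

$$\mathrm E\bigl(f(0)-w^{\rm T}z\bigr)^2=\sup_{\|g\|\le1}\bigl(g(0)-w^{\rm T}g(X)\bigr)^2+\sigma^2|w|^2;\tag{2}$$

see Kanagawa et al. (2018) for these facts.

Let $P=\mathrm{diag}[P_1,\dots,P_p]$ be the orthogonal projector onto the row space of $A$, and let $\Phi g=Pg(X)$. The Woodbury identity gives $v_A=\langle k(0,\cdot),(I+\sigma^{-2}\Phi^*\Phi)^{-1}k(0,\cdot)\rangle$, that is,

$$v_A=\sup_{g\ne0}\frac{g(0)^2}{\|g\|^2+\sigma^{-2}|Pg(X)|^2}.\tag{3}$$

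The case $P=I$ gives $v_{\rm full}$.

Let $Q_j=2^{-j}[-\frac12,\frac12)^D$. Fix a smooth function $0\le\chi\le1$ that is supported in $(-\frac14,\frac14)^D$ and equals 1 on $[-\frac18,\frac18]^D$. Write $[g]_\nu$ for the largest $(\nu-q)$-Hölder seminorm of a derivative of order $q$. Write $|g|_{s,Q}$ for the top-order Sobolev–Slobodeckij seminorm on a cube $Q$. We use three standard facts (Dupont and Scott 1980; Triebel 1983).

- **(S1)** The derivatives of $g\in\mathcal H$ of orders $0,\dots,q$ are bounded by $C\|g\|$, and $[g]_\nu\le C\|g\|$. This uses that $\nu$ is not an integer.
- **(S2)** Let $\pi_Q$ be the $L^2(Q)$-projection onto polynomials of degree less than $s$. If $Q$ has side $\ell$, then $\sup_Q|g-\pi_Qg|\le C\ell^\nu|g|_{s,Q}$. For disjoint cubes, $\sum_Q|g|_{s,Q}^2\le C\|g\|^2$.
- **(S3)** $\|\chi G\|_{H^s}\le C(|G|_{s,Q_0}+\sup_{Q_0}|G|)$.

A change of variables in the Fourier integral also gives

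$$\|h^\nu G(\cdot/h)\|\le C\|G\|_{H^s}\qquad(0<h\le1).\tag{4}$$

Define the scaled Taylor coefficients

$$T_jg=\bigl(2^{j(\nu-|\alpha|)}\partial^\alpha g(0)\bigr)_{|\alpha|\le q}.$$

The function $G=2^{j\nu}g(2^{-j}\cdot)$ satisfies $T_0G=T_jg$, $[G]_\nu=[g]_\nu$ and $|G|_{s,Q_0}=|g|_{s,Q_j}$. Taylor's theorem gives $\sup_{Q_0}|G|\le C(\|g\|+|T_jg|)$. By (S3) and (4), the function $\tilde g=\chi(2^j\cdot)g$, which vanishes outside $Q_{j+1}$, therefore satisfies

$$\|\tilde g\|+2^{j\nu}\sup|\tilde g|\le C(\|g\|+|T_jg|).\tag{5}$$

### 3.2 Multiscale sketch

Let $j_{\max}=\lceil(\log_2M)/(2\nu)\rceil$. For $1\le j\le j_{\max}$, let $S_{ij}g\in\mathbb R^{n_i}$ be the vector $g(X_i)$ with the entries of inputs outside $Q_j$ set to zero. Let $\Lambda\ge2$ be a constant, to be fixed in Sect. 3.4.

We say that expert $i$ *resolves scale $j$ at level $\lambda$* if

$$|T_jg|^2\le\Lambda^2\bigl(\|g\|^2+\lambda^{-1}|S_{ij}g|^2\bigr)\qquad\text{for all }g\in\mathcal H.\tag{6}$$

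The expert can check this by a finite computation. By the argument leading to (3), it says that the posterior covariance of $T_jf$, given observations at $X_i\cap Q_j$ with noise variance $\lambda$, has no eigenvalue above $\Lambda^2$.

For a cube $Q$ with center $x_Q$ and side $\ell_Q$, let $\phi_Q(x)$ be the vector of monomials of degree less than $s$ in $(x-x_Q)/\ell_Q$. Let $n_i(Q)$ count the inputs of expert $i$ in $Q$.

**Algorithm 1** (expert $i$). For $j=1,\dots,j_{\max}$:

1. Run through $\lambda=n_i/M,\ 2n_i/M,\ 4n_i/M,\dots$ until $\lambda\ge n_i$ or (6) fails. Call this value $\lambda_{ij}$.
2. Starting from $Q_j$, split a cube $Q$ into its $2^D$ dyadic children whenever $n_i(Q)\ell_Q^{2\nu}>\lambda_{ij}$. Let $\mathcal L_{ij}$ be the set of final cubes, or *leaves*, that contain inputs of expert $i$.
3. For each $Q\in\mathcal L_{ij}$, compute the following sums over the expert's observations $(x,z_x)$ in $Q$:
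$$y_{iQ}=\sum\phi_Q(x)z_x,\qquad \Gamma_{iQ}=\sum\phi_Q(x)\phi_Q(x)^{\rm T}.$$

A cube with $\ell_Q^{2\nu}\le1/M$ is never split, so the depth is $\mathcal O(\log M)$. The sketch $A_iz_i$ consists of all the vectors $y_{iQ}$. In the protocol, the expert sends the levels $\lambda_{ij}$, the addresses of the leaves, and rounded values $\hat y_{iQ},\hat\Gamma_{iQ}$ with

$$\mathrm E|\hat y_{iQ}-y_{iQ}|^2\le M^{-2},\qquad \Gamma_{iQ}\preceq\hat\Gamma_{iQ}\preceq\Gamma_{iQ}+M^{-1}I.\tag{7}$$

This takes $\mathcal O(\log N)$ bits per level and per leaf. Indeed, the entries of $y_{iQ}$ are Gaussian with variance $\mathcal O(N^2)$, so they can be clipped at a power of $N$ and rounded. The entries of $\Gamma_{iQ}$ are bounded by $N$. We round that matrix symmetrically to within $1/(2M)$ in operator norm and add $I/(2M)$.

Let $\tilde S_{ij}g$ be obtained from $S_{ij}g$ by replacing $g$ with $\pi_Qg$ on each leaf $Q$. The stopping rule and (S2) give

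$$|S_{ij}g-\tilde S_{ij}g|^2\le C\sum_{Q\in\mathcal L_{ij}}n_i(Q)\ell_Q^{2\nu}|g|_{s,Q}^2\le C\lambda_{ij}\|g\|^2.\tag{8}$$

We write $S_jg,\tilde S_jg\in\mathbb R^N$ for these vectors concatenated over $i$.

### 3.3 Accuracy of the aggregated prediction

Put $\lambda_j=\sum_i\lambda_{ij}$, so that $\lambda_j\ge N/M=\sigma^2$. Let $j_*$ be the largest $j$ with $\lambda_j>2\sigma^2$, or $j_*=0$ if there is none. Let

$$\mathcal J=\{j_*,j_*+1\}\cap\{1,\dots,j_{\max}\}.$$

These scales carry, up to a constant, all the information that full GPR can use.

**Lemma 4** *For every $g\in\mathcal H$, we have $g(0)^2\le Cv_{\rm full}F(g)$, where*

$$F(g)=\|g\|^2+\sum_{j\in\mathcal J}\lambda_j^{-1}|S_jg|^2 .$$

**Proof** Write $j=j_*$. We first show that $|T_jg|^2\le CF(g)$. For $j=0$ this is (S1). Otherwise let $\mathcal I=\{i:\lambda_{ij}>n_i/M\}$. Then $\sum_{i\in\mathcal I}\lambda_{ij}\ge\lambda_j-\sigma^2\ge\lambda_j/2$. Each $i\in\mathcal I$ resolves scale $j$ at level $\lambda_{ij}/2$, so

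$$\lambda_{ij}|T_jg|^2\le\Lambda^2\bigl(\lambda_{ij}\|g\|^2+2|S_{ij}g|^2\bigr).$$

Summing over $\mathcal I$ gives $|T_jg|^2\le\Lambda^2(\|g\|^2+4\lambda_j^{-1}|S_jg|^2)$, as required.

By (5), the function $\tilde g=\chi(2^j\cdot)g$ satisfies $\|\tilde g\|^2\le CF(g)$. If $j<j_{\max}$, then $|\tilde g(X)|\le|S_{j+1}g|$ and $\lambda_{j+1}\le2\sigma^2$, so $\sigma^{-2}|\tilde g(X)|^2\le2F(g)$. If $j=j_{\max}$, then (5) gives

$$\sigma^{-2}|\tilde g(X)|^2\le CM2^{-2\nu j}F(g)\le CF(g).$$

Since $\tilde g(0)=g(0)$, the claim follows by applying (3) with $P=I$ to $\tilde g$. □

Define coefficient vectors $c_Q(g)$ by $\pi_Qg=c_Q(g)^{\rm T}\phi_Q$. By (S1), $|c_Q(g)|\le C\|g\|$. From the messages alone, the aggregator can form the inner product

$$B(g,g')=\langle g,g'\rangle+\sum_{j\in\mathcal J}\lambda_j^{-1}\sum_i\sum_{Q\in\mathcal L_{ij}}c_Q(g)^{\rm T}\hat\Gamma_{iQ}\,c_Q(g').$$

Let $\psi\in\mathcal H$ satisfy $B(\psi,g)=g(0)$ for all $g$. Finding $\psi$ amounts to a finite linear system, because $B$ differs from the inner product of $\mathcal H$ by a form of finite rank. The prediction is

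$$\hat f=\sum_{j\in\mathcal J}\lambda_j^{-1}\sum_i\sum_{Q\in\mathcal L_{ij}}c_Q(\psi)^{\rm T}\hat y_{iQ}.$$

**Proposition 5** *On every design, $\mathrm E(f(0)-\hat f)^2\le Cv_{\rm full}$ and $v_A\le Cv_{\rm full}$. The constant does not depend on $N$, $p$ or $\sigma$.*

**Proof** Write

$$B(g,g')=B_0(g,g')+\sum_{j\in\mathcal J}\lambda_j^{-1}(\tilde S_jg)^{\rm T}\tilde S_jg'.$$

The experts together have at most $N$ leaves per scale. Hence (7) and $\lambda_j\ge\sigma^2$ give $\|g\|^2\le B_0(g,g)\le C\|g\|^2$. By (8), $F(g)\le CB(g,g)$.

Put $V=B(\psi,\psi)=\psi(0)$. Lemma 4 applied to $\psi$ gives $V^2\le Cv_{\rm full}V$, so $V\le Cv_{\rm full}$.

If the vectors $y_{iQ}$ are not rounded, the prediction is $w^{\rm T}z$ with $w=\sum_{j\in\mathcal J}\lambda_j^{-1}\tilde S_j\psi$. For every $g$,

$$g(0)-w^{\rm T}g(X)=B_0(\psi,g)+\sum_{j\in\mathcal J}\lambda_j^{-1}(\tilde S_j\psi)^{\rm T}(\tilde S_jg-S_jg).$$

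By (8) and the Cauchy–Schwarz inequality, this is at most $C\sqrt V\|g\|$ in absolute value. Moreover,

$$\sigma^2|w|^2\le2\sigma^2\sum_{j\in\mathcal J}\lambda_j^{-2}|\tilde S_j\psi|^2\le2V.$$

By (2), the MSE of $w^{\rm T}z$ is at most $CV$. As $w^{\rm T}z$ is a function of $Az$, this bounds $v_A$. Rounding the $y_{iQ}$ adds at most $2N\sigma^{-2}\cdot C\|\psi\|M^{-1}\le C\sqrt V$ to the root MSE. □

### 3.4 Sketch dimension

**Lemma 6** *There is $\varepsilon_0>0$ such that every $G\in C^q(\mathbb R^D)$ with $|T_0G|=1$ and $[G]_\nu\le\varepsilon_0$ has the following properties.*

*(a) If $q=0$, then $|G|\ge\frac12$ on $Q_0$.*

*(b) If $q\ge1$, then at most $C\ell^{1-D}$ dyadic subcubes of $Q_0$ of side $\ell$ contain a point where $|G|\le\ell^q$.*

*(c) If $q\ge1$ and $D=1$, there is a nonempty set $Z$ of at most $C$ points such that $|G(x)|\ge c\,\mathrm{dist}(x,Z)^\nu$ on $Q_0$.*

**Proof** Part (a) is immediate. Let $q\ge1$, and let $\mathcal B$ be the ball of radius $\sqrt D+1$ about the origin.

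*Step 1: a derivative that does not vanish.* For $0\le m\le q$, put $a_m=\max_{|e|=1}|\partial_e^mG(0)|$. All derivatives of order $m$ at the origin are bounded by $Ca_m$, and $c\le\max_ma_m\le C$. Choose $m$ to maximize $K^ma_m$, where $K$ is a large constant. Then $a_m\ge cK^{-q}$, and $a_{m'}\le a_m/K$ for $m'>m$. For unit vectors $e$ and $x\in\mathcal B$, Taylor's theorem gives

$$|\partial_e^mG(x)-\partial_e^mG(0)|\le C(a_m/K+\varepsilon_0)\le a_m/4,$$

if first $K$ and then $\varepsilon_0$ are chosen suitably.

The polynomial $e\mapsto\partial_e^mG(0)$ has absolute value at least $a_m/2$ on a spherical cap of radius $c$. We can therefore choose unit vectors $e_1,\dots,e_D$ in that cap such that, on $\mathcal B$,

$$c\le|\partial_{e_d}^mG|\le C\quad(1\le d\le D),\qquad|\nabla G|\le C\max_d|\partial_{e_d}G|.$$

*Step 2: restriction to lines.* Let $u(t)$ be the restriction of $G$ to a chord of $\mathcal B$ parallel to some $e_d$. Let $Z$ consist of the endpoints of the chord and the zeros of $u,u',\dots,u^{(m-1)}$. By Rolle's theorem, $Z$ has at most $C$ points. We claim that, with $\rho=\mathrm{dist}(t,Z)$,

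$$|u(t)|\ge c\bigl(\rho^q+\rho|u'(t)|\bigr).\tag{9}$$

For $m=0$ this holds because $|u|\ge c$, $|u'|\le C$ and $\rho\le C$. For $m\ge1$ and $\rho>0$, let $I_l$ be the open interval with center $t$ and radius $2^{l-m}\rho$, for $0\le l\le m$.

Suppose that $|u^{(l+1)}|$ varies by at most a constant factor on $I_{l+1}$, as it does for $l+1=m$. The function $u^{(l)}$ is monotone and has no zero on $I_{l+1}$, and $I_l$ is the middle half of that interval. Hence

$$\inf_{I_l}|u^{(l)}|\ge2^{l-m}\rho\inf_{I_{l+1}}|u^{(l+1)}|.$$

The oscillation of $u^{(l)}$ on $I_l$ is at most a constant times the right-hand side. Thus $|u^{(l)}|$ also varies by at most a constant factor on $I_l$. Descending to $l=0$ gives $|u(t)|\ge c\rho^m\ge c\rho^q$ and $|u(t)|\ge c\rho|u'(t)|$. This proves (9), and (c) follows because $\rho\le C$.

*Step 3: counting cubes.* For a constant $C_1$, let

$$\Omega=\{x\in\mathcal B:\ |G(x)|\le C_1(\ell^q+\ell|\nabla G(x)|)\}.$$

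By (9), each point of $\Omega$ lies within $C\ell$ of the set $Z$ on at least one of the $D$ chords through it. Fubini's theorem gives $\mathrm{vol}(\Omega)\le C\ell$.

Now let $x_0\in Q_0$ satisfy $|G(x_0)|\le\ell^q$. On the ball of radius $\ell$ about $x_0$, the field $\nabla G$ differs from its Taylor polynomial $W$ of degree $q-1$ by at most $C\ell^{q-1}$. Thus $|G|\le C\ell^q+\ell\sup|W|$ on that ball. By Markov's inequality for polynomials, $|W|\ge\frac12\sup|W|$ on a fixed fraction of the ball. On that fraction, $|G|\le C\ell^q+2\ell|\nabla G|$.

For a suitable $C_1$, the ball therefore meets $\Omega$ in volume at least $c\ell^D$. Balls obtained from distinct cubes of side $\ell$ have bounded overlap, and (b) follows. □

We now fix $\Lambda\ge2$ so large that $\|g\|\le1/\Lambda$ implies $[g]_\nu\le\varepsilon_0$.

**Proposition 7** *The total number of leaves of each expert is at most $C\log M$ if $\nu<1$, at most $C\log^2M$ if $D=1$, and at most $CM^\theta$ if $D\ge2$ and $\nu>1$. The number of rows obeys the same bounds. For $D=1$ there is also a local sketching rule with at most $C\log M$ rows and $v_A\le Cv_{\rm full}$.*

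**Proof** Fix $i$ and $j$. If $\lambda_{ij}\ge n_i$, no cube is split. Otherwise (6) fails at level $\lambda_{ij}$, so there is $g\in\mathcal H$ with

$$|T_jg|=1,\qquad\|g\|<1/\Lambda,\qquad|S_{ij}g|^2<\lambda_{ij}/\Lambda^2.\tag{10}$$

Lemma 6 applies to $G=2^{j\nu}g(2^{-j}\cdot)$.

A split cube of side $2^{-j}\ell$ holds more than $\lambda_{ij}(2^{-j}\ell)^{-2\nu}$ inputs. By (10), one of these inputs $x$ satisfies $|G(2^jx)|<\ell^\nu/\Lambda\le\ell^q/2$. If $q=0$, this contradicts Lemma 6(a), so there is at most one leaf per scale.

If $q\ge1$, Lemma 6(b) and the bound $\lambda_{ij}\ge n_i/M$ show that the number of split cubes of this side is at most

$$\min\{C\ell^{1-D},\ M2^{-2\nu j}\ell^{2\nu}\}.$$

The sum over dyadic $\ell\le1$ is at most $C\log M$ for $D=1$, and at most $C(M2^{-2\nu j})^\theta$ for $D\ge2$. Each split creates $2^D$ cubes, and each leaf contributes a bounded number of rows. Summing over $j$ proves the first two assertions.

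For the last assertion we may assume $\nu>1$. Without rounding, the proof of $v_A\le Cv_{\rm full}$ uses only two properties of the linear maps $\tilde S_{ij}$: the final bound in (8), and the inclusion of their ranges in the row space of $A_i$. It suffices to find such maps of bounded rank.

If $\lambda_{ij}\ge n_i$, take $\tilde S_{ij}=0$ and use (S1). Otherwise take $g$ from (10) and $Z$ from Lemma 6(c). At an input $x\in Q_j$, let $\tilde S_{ij}u$ be the value of the degree-$q$ Taylor polynomial of $u$ about the point of $2^{-j}Z$ nearest to $x$. This map has bounded rank. Its error at $x$ is at most

$$C\|u\|\,\mathrm{dist}(x,2^{-j}Z)^\nu\le C\|u\|\,|g(x)|.$$

Squaring, summing over the inputs and using (10) gives the final bound in (8). □

### 3.5 Choice of inducing points for NAE-IP

Fix a finite subset of $Q_0$ on which no nonzero polynomial of degree less than $s$ vanishes identically. Let $\bar X_i$ consist of a scaled copy of this set in every leaf of expert $i$.

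**Corollary 8** *With these inducing points, NAE-IP satisfies $v_A\le Cp\,v_{\rm full}$ on every design. The size of $\bar X_i$ obeys the bounds for the number of leaves in Proposition 7.*

**Proof** Given $g\in\mathcal H$, put $y=(I-P_i)g(X_i)$ and $E_i=\|g\|^2+\sigma^{-2}|P_ig(X_i)|^2$. The function

$$u=K(\cdot,X_i)\bigl(K(X_i,X_i)+\sigma^2I\bigr)^{-1}y$$

minimizes $\|u\|^2+\sigma^{-2}|y-u(X_i)|^2$. Comparison with $g$ shows that the minimum is at most $E_i$.

By (1), $u(\bar X_i)=A_iy=0$. On a leaf $Q$, the polynomial $\pi_Qu$ is controlled by its values at the inducing points, so (S2) gives $\sup_Q|u|\le C\ell_Q^\nu|u|_{s,Q}$. As in (8), $|S_{ij}u|^2\le C\lambda_{ij}E_i$.

The decomposition $g(X_i)=P_ig(X_i)+(y-u(X_i))+u(X_i)$ now gives

$$|S_{ij}g|^2\le C(\sigma^2+\lambda_{ij})E_i\le C\lambda_jE_i .$$

Hence $F(g)\le C\sum_iE_i\le Cp(\|g\|^2+\sigma^{-2}|Pg(X)|^2)$. Lemma 4 and (3) complete the proof. □

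## 4 Lower bounds

### 4.1 Polynomial lower bound

We use the following consequence of the divergence bound of Hadar et al. (2019). It is a quantitative form of the Gap-Hamming lower bound of Chakrabarti and Regev (2012).

Suppose that two parties hold, respectively, the first and the second coordinates of $n$ independent pairs of standard normal variables with correlation $\rho$. Fix a randomized interactive protocol that exchanges at most $b$ bits, and let $\Pi_\rho$ be the law of its transcript. Then

$$\mathrm{KL}(\Pi_\rho\,\|\,\Pi_0)\le\rho^2b.\tag{11}$$

**Proposition 9** *Let $D\ge2$ and $\nu>1$. Put $\mu=\min\{\nu-1,1\}$ and $\vartheta=1+\theta(1+\nu/\mu)$. Suppose that a protocol with at most $b$ bits, or a local sketching rule with at most $b$ rows per expert, is $R$-competitive on the designs with two experts, where $R\ge1$. Then*

$$b+1\ge cR^{-\vartheta}N^\theta .$$

*This holds even if the final prediction may use all inputs and all responses of expert 2 free of charge.*

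**Proof** *Step 1: the designs.* Let $0<\varepsilon<1$, to be chosen later. By (S1), we can take $h=c\varepsilon^{1/\mu}\le1/8$ such that the mean square derivative satisfies

$$\mathrm E\bigl(\partial_Df(x)-\partial_Df(x')\bigr)^2\le\varepsilon^2\qquad(x,x'\in[-h,h]^D).\tag{12}$$

Let $\mathbf e$ be the last coordinate vector, and translate so that $x^*=h\mathbf e$. For an integer $L\ge160$, put $\ell=h/L$ and $n=L^{D-1}$. Let $\xi_1=0,\xi_2,\dots,\xi_n$ be the points of $\ell\{0,\dots,L-1\}^{D-1}\times\{0\}$. Set

$$\delta=\frac{\ell^\nu}{100\sqrt n},\qquad m=\Bigl\lceil\Bigl(\frac{200\sigma}{\varepsilon\ell^\nu}\Bigr)^2\Bigr\rceil,\qquad\eta=\frac{\sigma}{\sqrt m},$$

so that $c\varepsilon\ell^\nu\le\eta\le\varepsilon\ell^\nu/200$.

Draw $\zeta\sim\mathcal N(0,I_n)$. Expert 1 has $m$ observations at each $\xi_a$, and expert 2 has $m$ observations at each $\xi_a+\delta\zeta_a\mathbf e$. We require $2nm\le N$. Any remaining inputs go to expert 1 and lie at a fixed point outside $[-1,1]^D$. Call $\zeta$ *good* if $n/2\le|\zeta|^2\le2n$. By Chebyshev's inequality, this fails with probability at most $8/n\le1/20$.

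*Step 2: full GPR is accurate.* Let $\bar z_{1a}$ and $\bar z_{2a}$ be the average responses of the two experts at their $a$th sites. For good $\zeta$, consider the prediction

$$\bar z_{11}+\frac{h}{\delta|\zeta|^2}\sum_a\zeta_a(\bar z_{2a}-\bar z_{1a}).$$

Both its noiseless part and $f(x^*)$ equal $f(0)$ plus $h$ times an average of $\partial_Df$ over points of $[-h,h]^D$. By (12), they differ by at most $\varepsilon h$ in root mean square. The noise contributes at most $\eta+2h\eta/(\delta\sqrt n)\le2\varepsilon h$. Hence

$$v_{\rm full}\le9\varepsilon^2h^2\qquad\text{for good }\zeta.\tag{13}$$

*Step 3: isolating the slope.* Put $\varphi_0(x)=c_0x_D\chi(x)$ and $\varphi_a(x)=c_0\ell^\nu\chi((x-\xi_a)/\ell)$ for $1\le a\le n$. Integer translates of $\chi$ have disjoint supports, so they are orthogonal in $H^{\lceil s\rceil}$. By (4), there is a constant $0<c_0\le1$, independent of $\varepsilon$ and $L$, such that $\|\sum_{a=0}^nt_a\varphi_a\|^2\le\sum_at_a^2$ for all $t$.

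It follows that $k(x,x')-\sum_{a=0}^n\varphi_a(x)\varphi_a(x')$ is positive semidefinite. We may thus write

$$f=\beta\varphi_0+\sum_{a=1}^n\gamma_a\varphi_a+f_0,$$

where $\beta,\gamma_1,\dots,\gamma_n$ are independent standard normal variables and $f_0$ is an independent Gaussian process. In particular, $f(x^*)-f_0(x^*)=c_0h\beta$.

For good $\zeta$ we have $\delta|\zeta_a|\le\ell/8$. After subtraction of $f_0$, the vectors of site averages are therefore

$$U=\tau\gamma+\eta\epsilon_1,\qquad V=\tau\gamma+\kappa\beta\zeta+\eta\epsilon_2,\tag{14}$$

where $\tau=c_0\ell^\nu$, $\kappa=c_0\delta$, and $\epsilon_1,\epsilon_2$ are independent standard normal vectors.

Regard $f_0$ as shared randomness. Expert 1 can simulate its data from $U$, and expert 2 can simulate its data from $(\zeta,V)$, since the deviations of the responses from the site averages are independent noise. We run this simulation for every $\zeta$; it has the correct law whenever $\zeta$ is good. The inputs of expert 1 are fixed, so expert 2 can play the aggregator and compute the prediction $\hat f$. Let $\hat\beta\in\{-1,1\}$ be the sign of $\hat f-f_0(x^*)$.

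*Step 4: the sign of the slope stays hidden.* Fix $t\in[1,2]$ and condition on $\beta=\pm t$. Compare (14) with the model

$$U=\tau\gamma+\eta W,\qquad V=\tau\gamma+\eta\epsilon_2,\qquad W=\epsilon_1-(\kappa\beta/\eta)\zeta.\tag{15}$$

Replacing $\gamma$ by $\gamma+\kappa\beta\zeta/\tau$ turns (15) into (14). The divergence between the two laws of $(\zeta,U,V)$ is thus at most $n\kappa^2t^2/(2\tau^2)\le2\cdot10^{-4}$. By Pinsker's inequality, their total variation distance is at most $1/100$.

We now work under (15), and treat $\gamma$ as shared randomness as well. Put $\omega=\kappa t/\eta$, so that $\omega^2\le C/(\varepsilon^2n)$.

For a protocol, expert 1 needs only $W/\sqrt{1+\omega^2}$, and expert 2 needs only $\zeta$. Their coordinates form independent standard normal pairs with correlation $\mp\omega/\sqrt{1+\omega^2}$. Append $\hat\beta$ to the transcript. By (11), Pinsker's inequality and the triangle inequality, the laws of $\hat\beta$ under $\beta=t$ and $\beta=-t$ differ in total variation by at most $\omega\sqrt{2(b+1)}$.

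For a local rule, condition on all randomness except $\epsilon_1$. The sketch of expert 1 is then a function of $P'W$, where $P'$ is an orthogonal projector of rank at most $b$ that is independent of $\zeta$. The divergence between the two hypotheses is at most $2\omega^2\mathrm E|P'\zeta|^2\le2\omega^2b$. The same total variation bound follows.

Consequently there is $c_1>0$ such that, if $b+1\le c_1\varepsilon^2n$, the two laws of $\hat\beta$ under (14) differ by at most $1/2$. The two error probabilities then average at least $1/4$.

*Step 5: conclusion.* Suppose that $b+1\le c_1\varepsilon^2n$. Since $\Pr(1\le|\beta|\le2)>1/4$, the event that $|\beta|\ge1$, $\zeta$ is good and $\hat\beta$ has the wrong sign has probability at least $\frac14(\frac14-\frac1{20})=\frac1{20}$. On this event, $|\hat f-f(x^*)|\ge c_0h$. Some good $\zeta$ therefore has MSE at least $c_0^2h^2/20$. With $\varepsilon=c_0/(14\sqrt R)$, this contradicts (13) and $R$-competitiveness. Hence $b+1>c_1\varepsilon^2n$.

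The requirement $2nm\le N$ holds for

$$L=\bigl\lfloor(cN\varepsilon^2h^{2\nu})^{1/(2\nu+D-1)}\bigr\rfloor .$$

If $L\ge160$, we obtain $b+1\ge c\varepsilon^2(N\varepsilon^2h^{2\nu})^\theta\ge cR^{-\vartheta}N^\theta$. If $L<160$, then $R^{-\vartheta}N^\theta\le C$, and the claim holds after decreasing $c$. □

In particular, when $D\ge2$ and $\nu>1$, a method using $N^{\theta'}$ rows or bits with $\theta'<\theta$ loses a power of $N$ against full GPR on some design with two experts. This applies to NPAE, to NAE-IP with that many inducing points chosen by a local rule, and to iterative solvers with that much communication.

### 4.2 Logarithmic lower bound

The next bound uses a growing number of experts. An expert cannot tell which scale matters, because this depends on how many other experts have data near $x^*$.

**Proposition 10** *For every $D$, every non-integer $\nu$ and every $R\ge1$, there is $c_R>0$ such that $r^*(N,R)\ge c_R\log N$ for all large $N$.*

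**Proof** Let $x^*=0$, and consider an $R$-competitive rule with at most $r$ rows. Take $K\ge8(q+1)$ with $K^{2\nu}\ge2$. The constants $C$ below do not depend on $K$. For $j=1,\dots,J$, put

$$d_j=K^{-J-j},\qquad p_j=\lceil d_j^{-2\nu}2^{j-J}\rceil .$$

Let $Y$ be a list of $J$ groups of inputs. Group $j$ consists of $2^{J-j}$ copies of each point $u\,d_j\mathbf e$, for $u=1,\dots,q+1$.

We use $p_J+1$ experts. Each of the first $p_J$ holds either $Y$ or the same number of copies of a fixed point outside $[-1,1]^D$. The last expert holds the remaining inputs at that point. For large $N$ this is possible with $J\ge c\log N/\log K$.

Suppose that $p_j$ experts hold $Y$. Extrapolate the average responses at the $q+1$ points of group $j$ to the origin by a polynomial of degree $q$. By (2) and (S1),

$$v_{\rm full}\le C\bigl(d_j^{2\nu}+\sigma^2/(p_j2^{J-j})\bigr)\le Cd_j^{2\nu}.$$

The function $g_j=\chi(\cdot/(Kd_j))$ equals 1 at the origin and on the groups $j'\ge j$, and it vanishes at all other inputs. By (4), $\|g_j\|^2\le C(Kd_j)^{-2\nu}$. The unit vectors $y_j=g_j(Y)/|g_j(Y)|$ satisfy $0\le y_j^{\rm T}y_{j'}\le C2^{-|j-j'|/2}$, so $\sum_jy_jy_j^{\rm T}\preceq CI$.

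Let $P_i$ be the projector that expert $i$ uses when it holds $Y$. Then $\sum_j\mathrm E|P_iy_j|^2\le Cr$. Hence, for some $j$, the average of $\mathrm E|P_iy_j|^2$ over $i\le p_J$ is at most $Cr/J$. Give $Y$ to the $p_j$ experts for which this quantity is smallest. Then

$$\sigma^{-2}\mathrm E|Pg_j(X)|^2\le Cp_j2^{J-j}r/J\le Cd_j^{-2\nu}r/J .$$

Applying (3) to $g_j$ and using Jensen's inequality, we obtain

$$\frac1R\le\frac{v_{\rm full}}{\mathrm E\,v_A}\le C\Bigl(K^{-2\nu}+\frac rJ\Bigr).$$

Choose $K$ so that $CK^{-2\nu}\le1/(2R)$. Then $r\ge cJ/R$. □

## 5 Conclusion

For Matérn priors with non-integer smoothness, we have determined the order of the local sketch dimension needed to stay within a large constant factor of full GPR at a test point, uniformly over designs. It is logarithmic if $D=1$ or $\nu<1$, and of order $N^{(D-1)/(2\nu+D-1)}$ otherwise. In the latter case the exponent is optimal among all protocols with private inputs, and NAE-IP attains it for a bounded number of experts.

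The results concern worst-case designs, and regular designs may need much less. We have not optimized $R_0$ or the running time. Three questions remain open: the case of integer $\nu$, the logarithmic gap in the number of bits, and the cost of a factor arbitrarily close to 1. Our lower bounds apply to such factors, but our upper bounds do not.
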